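# Debiasing Machine Learning Predictions for Trials of Unknown Size: When "One Map, Many Trials" Is Possible and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine-learned wealth maps are published once and then used as outcome data in many trials. Pettersson, Jerzak, and Daoud (2025) showed that a Tweedie correction makes such a map unbiased under Gaussian Berkson errors. We determine what one map can achieve under an arbitrary error distribution. We assume that the upstream distribution is known, that trial arms come from a closed convex class of bounded reweightings of the outcome, and that analysts report a difference in means. The map may be randomized, but it may not depend on the arm size $N$.

First, one map is consistent for all trials, with asymptotically valid textbook confidence intervals, if and only if the effects are identified. No unbiased correction is needed. Second, a map with error $O((\log N)^{-1-c})$ for some $c>0$ must be exactly unbiased. In the Gaussian Berkson model, this forces it to agree with Tweedie's correction up to a constant and conditionally mean-zero noise. Third, we characterize the attainable rates among regular rates slower than $N^{-1/2}$. For polynomially ill-posed problems, we also find the exact error exponent of a release of $k$ maps. For poverty rates under Laplace Berkson errors and a regular prediction density, the best rate is $(\log N)^{-1/2}$ with one map. The best polynomial exponent is $(3-2\sqrt2)/2$ with two maps, $1/8$ with three, and $1/5$ when $N$ is known.

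## Introduction

Models trained on satellite imagery now supply outcome data where surveys are scarce. Their predictions shrink toward the mean, which attenuates estimated treatment effects. The usual repairs need new labels in each study (Angelopoulos et al. 2023) or a modified training loss (Ratledge et al. 2022).

Pettersson, Jerzak, and Daoud (2025), henceforth PJD, propose another arrangement, which they call "one map, many trials." An upstream team corrects its predictions once. Downstream teams then treat the corrected values as outcomes, and the two sides never communicate. PJD realize this plan when the residual is Gaussian and independent of the prediction, and the predictions have a smooth density. This leaves the general question open: for which sensors and outcomes does such a map exist, and what does the lack of communication cost?

The question is hard because the upstream team does not know how large the trials will be. Undoing shrinkage is an inverse problem. It calls for strong regularization in a trial of fifty villages and weak regularization in a trial of fifty thousand. One map must serve both. It is natural to expect that a fixed map can be consistent only if it is unbiased, since its sample means converge to its expectation.

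That expectation fails for maps with no finite mean, and we show that such maps reach every identified effect. We work with a known upstream distribution, a closed convex class of bounded outcome reweightings, and differences in means. In this setting:

- **Possibility.** One consistent map exists exactly when the effects are identified (Theorem 2).
- **A logarithmic barrier.** Unless a map is exactly unbiased, its errors at sizes $1,2,4,\dots$ have infinite sum (Theorem 3). This can happen even in PJD's Gaussian model, when maps tuned to $N$ nearly attain $N^{-1/2}$.
- **Exact cost.** Under matching polynomial bounds on ill-posedness, one map attains only a power of $1/\log N$. Two maps attain a power of $1/N$, and no finite number attains the minimax exponent (Theorem 4).

These results rest on one principle (Theorem 1). Each time the trial size doubles, the correction that a map effectively applies can move, in $L^1$, by about the current error and no more.

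## 1 Problem Setup & Related Work

Rambachan, Singh, and Viviano (2024) identify treatment effects from images that are caused by the outcome, using an analysis that combines the labeled and experimental samples. Under the same invariance, known as label shift, Lee, Ma, and Zhao (2023) show that the influence functions for a mean are generated by solutions of $\mathbb E[g(\mathbf X)\mid Y]=Y$. Tweedie's correction is an explicit solution. The need for such an equation in regular root-$N$ estimation is classical (van der Vaart 1991). We show that a fixed map needs it for any polynomial rate.

When the equation has no solution, reducing bias inflates variance (Doss and Sethuraman 1989). Sample means of regularized solutions are still near-minimax in wide generality (Donoho and Liu 1991; Polyanskiy and Wu 2019), but the averaged function changes with $N$. To our knowledge, the rates attainable with a fixed function have not been determined before.

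We borrow three ideas. Our maps are randomized telescoping sums, as in McLeish (2011) and Rhee and Glynn (2015), who use them to obtain unbiased estimators. We use them where the sum need not be integrable. There, averages follow truncated means (Feller 1971, Section VII.7), whose flexibility is known from the theory of the $A$-integral (Vinogradova 1961). Our release of several maps uses a geometric rotation like the schedules for contract algorithms of Bernstein et al. (2002).

**Setup.** Upstream, an image $\mathbf X$ and an outcome $Y$ have a known joint law $P$. Expectations and norms refer to $P$. The quantity of interest is $\phi(Y)\in L^2$, such as wealth $Y$ or the poverty indicator $1\{Y\le z\}$.

An *arm* has law $w(Y)\,dP$. Treatment therefore changes the image only through the outcome, as in PJD. The weights range over a class $\mathcal W$ satisfying:

**(A1)** $\mathcal W$ is convex, closed in $L^2$, and contains the constant $1$. Its members satisfy $\mathbb Ew=1$ and $0\le w\le\Gamma$, for a fixed $\Gamma\ge2$.

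We write $\mathcal W_\Gamma$ for the largest such class. A *trial* is a pair $(w_0,w_1)$ of arms. Its contrast, its effect, and its trace in the images are

$$h=w_1-w_0,\qquad \tau=\mathbb E[h\phi],\qquad r=\mathbb E[h\mid\mathbf X].$$

Under random assignment, $\tau$ is the average treatment effect. The two arms have the same image distribution exactly when $r=0$. Effects are *identified* if $r=0$ implies $\tau=0$.

A *map* is a real measurable function $G=G(\mathbf X,U)$. Here $U$ is an independent uniform seed, drawn once for each location. No moments are assumed, and deterministic maps are included. A trial of size $N$ samples $N$ independent units from each arm and reports the difference $\hat\tau_N$ between the arm means of $G$. The *error* of the map is

$$e_N(G)=\min\{\delta\ge0:\ \Pr(|\hat\tau_N-\tau|>\delta)\le0.05\ \text{ in every trial}\}.$$

This is finite because $w\le\Gamma$. For integrable $G$, the *bias* is

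$$b(G)=\sup_h|\mathbb E[h(G-\phi)]|.$$

The bias is convex in $G$, and $b(G)=b(\mathbb E[G\mid\mathbf X])$. We call $G$ *exact* if it is integrable and $b(G)=0$. For $\mathcal W=\mathcal W_\Gamma$, exactness means that $\mathbb E[G\mid Y]-\phi(Y)$ is constant.

Assumption (A1) holds throughout. Constants may depend on $P$, $\phi$ and $\mathcal W$. A rate is a bound that holds for all large $N$.

## 2 Debiasing Methods

### Existing Debiasing Methods (Exact and Size-Tuned Corrections)

PJD's linear and Tweedie corrections are exact under their respective models. An exact map with finite variance has error $O(N^{-1/2})$. A size-tuned correction instead chooses $g$ to balance $b(g)$ against $\|g\|_2/\sqrt N$. If such a $g$ is biased and is published as the map, its error stops falling beyond the size for which it was tuned.

### 2.1 Thinned Corrections

A refinement meant for large trials can be stored in a few randomly chosen locations. Small trials then rarely meet it, while large trials average over it.

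**Proposition 1 (Thinning).**

(a) *Let $G$ be a map and $F$ a square-integrable map with $P(G\ne F)\le1/(80\Gamma N)$. Then $e_N(G)\le b(F)+9\sqrt{\Gamma/N}\,\|F\|_2$.*

(b) *For every $\Delta(\mathbf X)\in L^2$ and $H\ge1$, there is a map $Z$, the $H$-thinning of $\Delta$, with*

$$\mathbb E[Z\mid\mathbf X]=\Delta,\qquad P(Z\ne0)\le1/H,\qquad \|Z\|_2\le\|\Delta\|_2+\sqrt H\,\|\Delta\|_1.$$

*Proof.* (a) The two maps agree on all $2N$ units except with probability at most $1/40$. The difference in means of $F$ has variance at most $2\Gamma\|F\|_2^2/N$. Chebyshev's inequality adds a failure probability of at most $2/81<1/40$.

(b) Put $\pi=\min\{1,|\Delta|/(H\|\Delta\|_1)\}$ and $Z=(\Delta/\pi)1\{U<\pi\}$, with $Z=0$ where $\Delta=0$. Then $\mathbb E\pi\le1/H$ and $\mathbb EZ^2\le\|\Delta\|_2^2+H\|\Delta\|_1^2$. ∎

Conversely, every accurate map contains an accurate size-tuned correction. Write $[G]_t$ for $G$ clipped to $[-t,t]$. Adding a constant to $G$ does not change $\hat\tau_N$, so we may always give $G$ median zero.

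**Proposition 2 (Clipping).** *Let $G$ have median zero and $e_N(G)\le\delta$. Put $t=N\delta$ and $F=[G]_t$. Then*

$$P(|G|>t)\le0.212/N,\qquad \|F\|_2\le3\sqrt N\delta,\qquad b(F)\le21\Gamma\delta.$$

The proof is in Appendix A.

Call a positive sequence $(\delta_j)$ a *schedule* if $\kappa\delta_j\le\delta_{j+1}\le\delta_j$ for all large $j$, with some $\kappa>2^{-1/2}$. A map *attains* the schedule if $e_N(G)=O(\delta_{\lfloor\log_2N\rfloor})$. Schedules cover logarithmic rates and every rate $N^{-a}$ with $a<1/2$.

**Theorem 1 (Rates attainable by one map).** *Some map attains a schedule $(\delta_j)$ if and only if there are functions $g_j(\mathbf X)\in L^2$ such that*

$$b(g_j)+2^{-j/2}\|g_j\|_2=O(\delta_j)\qquad\text{and}\qquad\|g_{j+1}-g_j\|_1=O(\delta_j).\tag{1}$$

*Proof.* Suppose that $G$ has median zero and $e_{2^j}(G)\le C\delta_j$. Put $t_j=C2^j\delta_j$ and $g_j=\mathbb E[[G]_{t_j}\mid\mathbf X]$. Proposition 2 gives the first condition. For large $j$ we have $t_j\le t_{j+1}$, and so

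$$\|g_{j+1}-g_j\|_1\le t_{j+1}P(|G|>t_j)=O(\delta_j).$$

Conversely, assume (1). Let $Z_j$ be the $2^j$-thinning of $g_j-g_{j-1}$, and set

$$G=g_0+\sum_{j\ge1}Z_j,\qquad F_J=g_0+\sum_{j=1}^JZ_j.$$

By the Borel–Cantelli lemma, almost surely only finitely many terms are nonzero. Proposition 1(b) gives $\|Z_j\|_2=O(2^{j/2}\delta_j)$. This bound eventually grows geometrically, with ratio at least $\sqrt2\kappa>1$. Since $\mathbb E[F_J\mid\mathbf X]=g_J$, we obtain

$$P(G\ne F_J)\le2^{-J},\qquad b(F_J)=O(\delta_J),\qquad\|F_J\|_2=O(2^{J/2}\delta_J).\tag{2}$$

Now apply Proposition 1(a) with $J=\lfloor\log_2N\rfloor+\lceil\log_2(160\Gamma)\rceil$. ∎

**Remark.** The first condition in (1) says that $g_j$ is a good correction for trials of size $2^j$. The second condition is the entire price of not knowing the size.

### 2.2 Identification Suffices

The *textbook interval* is $\hat\tau_N\pm1.96\sqrt{(s_0^2+s_1^2)/N}$, where $s_a^2$ is the sample variance of the map in arm $a$.

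**Theorem 2 (When one map is possible).** *The following are equivalent.*

1. *Effects are identified.*
2. *Some map has $e_N(G)\to0$.*
3. *For some map, the textbook interval has asymptotic coverage at least $95\%$ and length tending to zero in probability, both uniformly over trials.*

*Proof.* Suppose that a trial $(w_0,w_1)$ has $r=0$ and $\tau\ne0$. Its data have the same law as those of the trial $(w_0,w_0)$, whose effect is zero. This excludes statements 2 and 3.

Now assume identification. We first use a standard duality argument to find functions of small bias. The set $\mathcal H=\mathcal W-\mathcal W$ is symmetric, convex and weakly compact in $L^2$. The expression $\mathbb E[h(\phi-g)]$ is affine and weakly continuous in each of $h$ and $g(\mathbf X)$. The minimax theorem (Sion 1958) therefore gives

$$\min_{\|g\|_2\le M}b(g)=\max_{h\in\mathcal H}\big\{\mathbb E[h\phi]-M\|\mathbb E[h\mid\mathbf X]\|_2\big\}.$$

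Fix $\delta>0$. The subsets of $\mathcal H$ on which the expression in braces is at least $\delta$ are weakly compact and decrease with $M$. A point in all of them would have $r=0$ and $\tau\ge\delta$. Hence one of them is empty. It follows that for each $m\ge3$ there is $f_m(\mathbf X)\in L^2$ with $b(f_m)\le1/m$.

Walk from $f_3$ to $f_4$, then to $f_5$, and so on. Divide the segment from $f_m$ to $f_{m+1}$ into one or more equal steps of $L^2$ length at most $1/m$. Let $g_0,g_1,\dots$ be the points visited. Put $\delta_j=1/m$ when the step leaving $g_j$ lies on the segment starting at $f_m$.

Then $\delta_j\to0$, and $(\delta_j)$ is a schedule with $\kappa=3/4$. Convexity gives $b(g_j)\le\delta_j$, and the step lengths give $\|g_{j+1}-g_j\|_1\le\delta_j$. Finally, $\|g_j\|_2\le\|f_3\|_2+j$ and $\delta_j\ge1/(j+3)$. Thus (1) holds, and Theorem 1 gives statement 2. Appendix B obtains statement 3 by adding independent noise to this map. ∎

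### 2.3 The Logarithmic Barrier

**Theorem 3 (A fast map is exact).** *For every map, every trial and every $J\ge0$,*

$$|\tau|\le21\Gamma\,e_{2^J}(G)+\|r\|_\infty\sum_{j=0}^Je_{2^j}(G).\tag{3}$$

*Moreover, if $\sum_je_{2^j}(G)<\infty$, then $G$ is exact. In particular, $G$ is exact whenever $e_N(G)=O((\log N)^{-1-c})$ for some $c>0$.*

*Proof.* Give $G$ median zero, and put $\delta_j=e_{2^j}(G)$ and $t_j=2^j\delta_j$. Let $q$ be the nonincreasing rearrangement of $|G|$ on $(0,1)$. By Proposition 2, $q(u)\le t_j$ for $u\ge2^{-j-1}$. Integrating over dyadic intervals gives

$$\mathbb E|G|\le\tfrac12\sum_{j\ge0}\delta_j,\qquad\big\|[G]_{t_J}\big\|_1\le\tfrac12\sum_{j\le J}\delta_j+\tfrac12\delta_J\le\sum_{j\le J}\delta_j.$$

For $F=[G]_{t_J}$ we have $|\tau|\le b(F)+|\mathbb E[rF]|$. Proposition 2 then yields (3).

If $\sum_j\delta_j<\infty$, then $G$ is integrable in every arm. The law of large numbers gives $\hat\tau_N\to\mathbb E[hG]$. Since $\delta_j\to0$, this limit equals $\tau$. ∎

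**Remark.** Inequality (3) is not asymptotic. If an effect leaves only a faint trace in the images, a map can recover it in large trials only by making large total errors in smaller ones.

### 2.4 Several Maps

Suppose that the upstream team releases $k$ maps, with a table saying which one to use at each size. The error of the release is $\min_{c\le k}e_N(G^c)$. To obtain exact rates, we assume matching upper and lower bounds on ill-posedness.

**(A2)** There are exponents $0<\gamma_1\le\gamma_2$ and a constant $C$ such that, for every small $\delta>0$:

- **(U)** Some $g^\delta(\mathbf X)$ has $b(g^\delta)\le\delta$, $\|g^\delta\|_1\le C\delta^{-\gamma_1}$ and $\|g^\delta\|_2\le C\delta^{-\gamma_2}$.
- **(L)** Some trial $(1,w)$ has $|\tau|\ge\delta$, $\|r\|_\infty\le C\delta^{1+\gamma_1}$ and $\|r\|_2\le C\delta^{1+\gamma_2}$.

**Theorem 4 (The value of $k$ maps).** *Assume (A2).*

(a) *Maps tuned to $N$ attain error $O(N^{-a_\infty})$, where $a_\infty=1/(2+2\gamma_2)$. No estimator based on the trial's images has error of smaller order.*

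(b) *One map attains error $O((\log N)^{-1/(1+\gamma_1)})$. No map has error $o((\log N)^{-1/(1+\gamma_1)})$.*

(c) *For $k\ge2$, some release of $k$ maps has error $O(N^{-a_k})$, where*

$$a_k=\max_{\lambda\ge1}\ \min\left\{\frac{1-\lambda^{1-k}}{2(1+\gamma_1\lambda)},\ \frac1{2(1+\gamma_2\lambda)}\right\}.$$

*No release of $k$ maps has error $O(N^{-a})$ for any $a>a_k$.*

The formula shows that $0<a_k<a_\infty$ and that $a_k\to a_\infty$.

*Proof.* (a) Apply Proposition 1(a) to $G=F=g^\delta$ with $\delta=N^{-a_\infty}$. For the lower bound, compare the trial $(1,1)$ with the trial in (L) at $\delta=cN^{-a_\infty}$. The $\chi^2$ divergence between their image samples is $(1+\|r\|_2^2)^N-1$. For small $c$ this is at most $1$, so the total variation distance is at most $1/2$. No estimator can then be within $\delta/3$ of the effect with probability $0.95$ in both trials.

(b) Put $\beta=1/(1+\gamma_1)$. At $j=2^m$, with $m$ large, let $g_j=g^\delta$ for $\delta=j^{-\beta}$. Interpolate linearly between these indices. The $L^1$ steps are $O(j^{\beta\gamma_1-1})=O(j^{-\beta})$, and the $L^2$ norms are polynomial in $j$. Theorem 1 gives the upper bound.

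Suppose instead that $e_{2^j}(G)=o(j^{-\beta})$. Since $\beta<1$, the sum in (3) is $o(J^{1-\beta})$. Applying (3) to the trial in (L) at $\delta=J^{-\beta}$ gives

$$J^{-\beta}\le o(J^{-\beta})+CJ^{-1}\,o(J^{1-\beta}),$$

a contradiction.

Part (c) is proved in Appendix C. ∎

**Remark.** A large thinned refinement spoils a map at the sizes where trials meet it only a few times. A single map must therefore be refined in tiny steps. With two maps, one can serve these sizes while the other absorbs a large step.

## 3 Results in the Berkson Model

In this section $\mathcal W=\mathcal W_\Gamma$ and $Y=\hat Y+\varepsilon$. The prediction $\hat Y$ is a square-integrable function of $\mathbf X$, and $\varepsilon$ is independent of $\mathbf X$. Taking $\mathbf X=\hat Y$ and Gaussian $\varepsilon$ gives PJD's model.

**Proposition 3 (Tweedie's correction is necessary).** *Let $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\phi(y)=y$. An exact map exists if and only if $\hat Y$ has an absolutely continuous density $p$ with $p'\in L^1(\mathbb R)$. Every exact map, and hence every map with $\sum_je_{2^j}(G)<\infty$, satisfies*

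$$\mathbb E[G\mid\hat Y]=\hat Y-\sigma^2\frac{p'(\hat Y)}{p(\hat Y)}+\text{constant}.$$

*Proof.* Let $\mu$ be the law of $\hat Y$, let $\varphi$ be the density of $\varepsilon$, and put $g(\hat Y)=\mathbb E[G\mid\hat Y]$. By independence, $\mathbb E[G\mid Y]=\mathbb E[g(\hat Y)\mid Y]$. Exactness therefore says that, for some constant $c$, the finite signed measure $\nu(dx)=(g(x)-x-c)\mu(dx)$ satisfies

$$\nu*\varphi=-\sigma^2\,\mu*\varphi'.$$

The Fourier transform of $\varphi$ has no zeros, so this is equivalent to $\nu=-\sigma^2\mu'$ as distributions. Hence $\mu$ has a density $p$ of bounded variation. Since $\nu\ll\mu$, the derivative $p'$ is an integrable function, and the formula follows. Conversely, for such a density we have $p'=0$ almost everywhere on $\{p=0\}$. The formula then defines an integrable function that solves the equation. ∎

An atom or a density jump in the distribution of predictions thus rules out every polynomial rate for one map. The next result gives the rates in three cases.

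**Proposition 4 (Three examples).**

(a) *Let $\phi(y)=y$, let $\varepsilon$ be centered Gaussian, and let $\hat Y$ be uniform on $[0,1]$. Maps tuned to $N$ attain $O(N^{-1/2}\log N)$. One map attains $O(1/\log N)$, and none attains $O((\log N)^{-1-c})$ for any $c>0$.*

(b) *Let $\phi(y)=1\{y\le z\}$ and let $\varepsilon$ be centered Laplace. Suppose that $\hat Y$ has a bounded density that is bounded away from zero near $z$. Then (A2) holds with $(\gamma_1,\gamma_2)=(1,3/2)$.*

(c) *Let $\phi(y)=1\{y\le z\}$, and let $\varepsilon$ and $\hat Y$ be nondegenerate Gaussians, with $\varepsilon$ centered. Maps tuned to $N$ attain $O((\log N)^{-1/2})$. One map attains $O((\log\log N)^{-1/2})$, and none attains $o((\log\log N)^{-1/2})$.*

The proof is in Appendix D. In case (b), the maximum in Theorem 4(c) occurs at $\lambda=1+\sqrt2$ for $k=2$ and at $\lambda=2$ for $k=3$. This gives $a_2=(3-2\sqrt2)/2\approx0.086$ and $a_3=1/8$.

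| Outcome | Residual | Predictions | Tuned to $N$ | One map |
|---|---|---|---|---|
| Wealth | Gaussian | Finite Fisher information | $N^{-1/2}$ | $N^{-1/2}$ (Tweedie) |
| Wealth | Gaussian | Uniform | $N^{-1/2}\log N$ | $(\log N)^{-1}$ |
| Poverty rate | Laplace | As in (b) | $N^{-1/5}$ | $(\log N)^{-1/2}$ |
| Poverty rate | Gaussian | Gaussian | $(\log N)^{-1/2}$ | $(\log\log N)^{-1/2}$ |

*Table 1: Attained error rates. The size-tuned poverty rates have the form familiar from deconvolution (Fan 1991).*

## 4 Discussion and Conclusion

Under (A1), "one map, many trials" is possible whenever the effects are identified. It has a polynomial rate only if an exact correction exists. Conditional unbiasedness, which PJD introduced as a sufficient condition, is therefore also necessary for a fast single map over $\mathcal W_\Gamma$, up to an additive constant. When no exact correction exists, the upstream team should release a correction indexed by trial size. Under (A2), a fixed finite collection of maps recovers only part of the loss.

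The results have three limits. (i) The upstream law is treated as known. This strengthens the lower bounds, but the constructions do not account for estimating it. (ii) Treatment must affect the image only through the outcome, although $Y$ may be a vector in Section 2. (iii) The one-map and $k$-map lower bounds concern analysts who average the published values. An analyst who transforms the predictions according to $N$ can attain the size-tuned rates. The heavy-tailed maps built here mark what is possible, and we do not propose them for routine use.

## A. Deriving the Clipping Bounds

We prove Proposition 2.

**Tail.** In the trial $(1,1)$, we have $N\hat\tau_N=S=\sum_{i\le N}D_i$, where $D_i=G_i-G_i'$ are independent and symmetric. By assumption, $\Pr(|S|>t)\le0.05$. Lévy's inequality (Ledoux and Talagrand 1991, Proposition 2.3) gives

$$\Pr\big(\max_i|D_i|>t\big)\le2\Pr(|S|>t)\le0.1.$$

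Hence $N\Pr(|D_1|>t)\le-\log0.9<0.106$. Because $G$ has median zero,

$$P(|G|>x)\le2\Pr(|D_1|>x)\qquad\text{for all }x\ge0.\tag{4}$$

This proves the first bound.

**Second moment.** The bound is trivial if $t=0$. Otherwise put $S'=\sum_iD_i1\{|D_i|\le t\}$ and $v=\mathbb ES'^2$. Then $\Pr(|S'|>t)\le0.15$ and $\mathbb ES'^4\le3v^2+t^2v$. If $v\ge4t^2$, the Paley–Zygmund inequality would give

$$\Pr(|S'|>t)\ge\Pr(S'^2>v/4)\ge\frac{(3/4)^2}{3.25}>0.17.$$

So $v<4t^2$, and $\mathbb E\min(D_1^2,t^2)\le4.106\,t^2/N$. By (4), $\mathbb EF^2\le9t^2/N=9N\delta^2$.

**Bias.** Given a trial with contrast $h$, replace each arm $w_a$ by $1+(w_a-1)/\Gamma$. The new arms belong to $\mathcal W$, are bounded by $2$, and have contrast $h/\Gamma$. Consider three events in the new trial:

- Some sampled value is clipped. This has probability at most $4\times0.212=0.848$.
- The difference in means of $G$ misses the effect by more than $\delta$. This has probability at most $0.05$.
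- The difference in means of $F$ misses its expectation by more than $20\delta$. Its variance is at most $36\delta^2$, so this has probability at most $0.09$.

These probabilities sum to less than one, so some outcome avoids all three events. Therefore $|\mathbb E[h(F-\phi)]|/\Gamma\le21\delta$. ∎

## B. Textbook Intervals

Let $G$ satisfy (2), and let $(\delta_j')$ be any schedule with $\delta'_j/\delta_j\to\infty$. We construct a map whose textbook interval has asymptotic coverage at least $95\%$ and length $O_P(\delta'_j)$, where $j=\lfloor\log_2N\rfloor$. Taking $\delta_j'=\sqrt{\delta_j}$ completes Theorem 2. All stochastic orders below are uniform over trials.

Enlarge the seed to include independent variables $\xi\sim\mathcal N(0,1)$ and $L$, with $\Pr(L=l)=2^{-l-1}$ for $l\ge0$. A single uniform variable can generate the enlarged seed. Publish $G+R$, where $R=2^L\delta'_L\xi$. Let $S_a$ be the sum of the $R_i$ in arm $a$, and let $V^2=\sum R_i^2$ over both arms.

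**The size of the noise.** Fix $m\ge1$. Except with probability $\exp(-2^m)$, some unit has $L_i=j-m$. For large $j$, the first such unit gives $V\ge2^{j-m}\delta_j'|\xi_i|$. In the other direction, all units have $L_i\le j+m$ except with probability $2^{1-m}$, and

$$\mathbb E[R^2;\,L\le j+m]=O(2^{j+m}\delta_j'^2).$$

Since $m$ is arbitrary, both $V/(N\delta_j')$ and its reciprocal are $O_P(1)$. Conditioning on the $|R_i|$ shows that $S_a=O_P(V)$.

**The noise dominates.** Apply (2) with $J=j+m$. The maps $G$ and $F_J$ agree on the whole sample except with probability $4\Gamma2^{-m}$. Chebyshev's and Markov's inequalities then give

$$N|\hat\tau_N(G)-\tau|+\Big(\sum G_i^2\Big)^{1/2}=O_P(N\delta_j)=o_P(V).$$

After centering within arms, the noise vector has squared norm $V^2-(S_0^2+S_1^2)/N$. The standard error computed from $G+R$ is therefore $(1+o_P(1))V/N$, which proves the bound on length. The studentized error equals $T+o_P(1)$, where $T=(S_1-S_0)/V$.

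**Coverage.** We use the theorem of Bakirov and Székely (2006), as stated in Ibragimov and Müller (2010, Theorem 1). For $n\ge2$ independent centered normal variables with arbitrary positive variances, the usual two-sided one-sample $t$-test at level $5\%$ rejects with probability at most $5\%$.

Given the $L_i$, this applies to the $n=2N$ noise values, with the signs in arm $0$ reversed. Their $t$-statistic is $T\sqrt{(n-1)/(n-T^2)}$. The critical values converge to $1.95996\ldots$. For any $x$ strictly between this limit and $1.96$, it follows that $\limsup_N\Pr(|T|>x)\le0.05$. This proves the coverage claim. ∎

## C. The Exponent for Several Maps

We prove Theorem 4(c).

### Construction

Put $a=a_k<1/2$, and let $\lambda>1$ attain the maximum that defines it. Then

$$a\gamma_2\lambda\le\tfrac12-a,\qquad\tfrac12\lambda^{1-k}+a\gamma_1\lambda\le\tfrac12-a.\tag{5}$$

Set $N_l=2^{\lambda^l}$ and fix a large $l_0$. For $l\ge l_0$, let $f_l=g^\delta$ with $\delta=N_{l+1}^{-a}=N_l^{-a\lambda}$. For $l<l_0$, let $f_l=0$.

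For $l\ge l_0$, let $Z_l$ be the thinning of $f_l-f_{l-k}$ with $H=160\Gamma N_{l-k+1}$. By (U), Proposition 1(b) and (5),

$$\|Z_l\|_2\le C\Big(N_l^{a\gamma_2\lambda}+N_l^{\lambda^{1-k}/2+a\gamma_1\lambda}\Big)\le2CN_l^{1/2-a}.$$

Let $G^c$ be the sum of the $Z_l$ with $l\equiv c\pmod k$. This sum is almost surely finite.

For $N_l\le N<N_{l+1}$, use the map that contains $Z_l$, and let $F$ be its partial sum through level $l$. Then $\mathbb E[F\mid\mathbf X]=f_l$, so $b(F)\le N^{-a}$. Summing the norm bounds gives $\|F\|_2=O(N_l^{1/2-a})$. For large $l$,

$$P(G^c\ne F)\le\sum_{i\ge0}\frac1{160\Gamma N_{l+1+ik}}\le\frac1{80\Gamma N}.$$

Proposition 1(a) gives $e_N(G^c)=O(N^{-a})$.

### Lower Bound

Suppose that some release attains an exponent larger than $a_k$. Then there is $a\in(a_k,1/2)$ such that the sets

$$\mathcal J_c=\{j\ge0:\ e_{2^j}(G^c)\le2^{-aj}\},\qquad c=1,\dots,k,$$

cover all large integers. Give each map median zero.

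A *gap* of map $c$ is a pair $i<j$ of consecutive elements of $\mathcal J_c$. It *occupies* the integers strictly between $i$ and $j$. Every integer is occupied by at most $k$ gaps. Every large integer is occupied by at most $k-1$, because it belongs to some $\mathcal J_c$.

**Step 1: how far a map moves across a gap.** For $j\in\mathcal J_c$, let $F_j$ be $G^c$ clipped at $2^{(1-a)j}$. Across a gap, $|F_j-F_i|\le|F_j|$. By Proposition 2, this difference is nonzero with probability at most $2^{-i}$. Proposition 2 and the Cauchy–Schwarz inequality give

$$\|F_j-F_i\|_2\le3\cdot2^{(1/2-a)j},\qquad\|F_j-F_i\|_1\le3\cdot2^{(1/2-a)j-i/2}.\tag{6}$$

**Step 2: accuracy requires an earlier long gap.** Take a large $n$ and a map with $n\in\mathcal J_c$. Use the trial in (L) with $\delta=42\Gamma2^{-an}$. Proposition 2 gives $b(F_n)\le\delta/2$, so $|\mathbb E[rF_n]|\ge\delta/2$.

Write $F_n$ as $F_{\min\mathcal J_c}$ plus at most $n$ increments across gaps. The initial term contributes $O(\delta^{1+\gamma_1})$, which is at most $\delta/4$ for large $n$. Hence some gap $(i,j)$ with $j\le n$ satisfies

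$$|\mathbb E[r(F_j-F_i)]|\ge\delta/(4n).$$

Apply Hölder's inequality with each of the two bounds in (L), use (6), and take logarithms. This gives

$$(1-2a)j-i\ge2a\gamma_1n-O(\log n),\qquad(1-2a)j\ge2a\gamma_2n-O(\log n).$$

Fix $\alpha\in(a_k,a)$ and define

$$\Lambda=\frac{1-2\alpha}{2\alpha\gamma_2},\qquad\lambda(i,j)=\min\left\{\frac{1-2\alpha-i/j}{2\alpha\gamma_1},\ \Lambda\right\}.$$

For every large $n$, the gap just selected satisfies

$$[n,n+1]\subset[\,j,\ \lambda(i,j)\,j\,].\tag{7}$$

In particular, $1<\lambda(i,j)\le\Lambda$ and $j\ge n/\Lambda$.

**Step 3: the required gaps do not fit.** For every $\lambda\in[1,\Lambda]$ we have $\alpha\le1/(2(1+\gamma_2\lambda))$. Since $\alpha>a_k$, the number $\alpha$ must exceed the other term in the definition of $a_k$. Equivalently,

$$1-2\alpha-2\alpha\gamma_1\lambda<\lambda^{1-k}.$$

By compactness, there is $\theta>0$ such that the left side is at most $e^{-2\theta}\lambda^{1-k}$ on all of $[1,\Lambda]$.

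A selected gap, with $\lambda=\lambda(i,j)$, therefore has $i/j\le e^{-2\theta}\lambda^{1-k}$. If $n\ge n_0$ for a large enough $n_0$, it also has $(i+1)/j\le e^{-\theta}\lambda^{1-k}$. With $\theta'=\theta/\log\Lambda>0$, we obtain

$$\sum_{i<m<j}\frac1m\ \ge\ \log\frac j{i+1}\ \ge\ (k-1)\log\lambda+\theta\ \ge\ (k-1+\theta')\log\lambda.\tag{8}$$

Sum (8) over the distinct gaps selected for $n_0\le n<M$. By (7), their intervals $[j,\lambda j]$ cover $[n_0,M]$, so $\sum\log\lambda\ge\log(M/n_0)$. These gaps occupy only integers below $M$, and each large integer at most $k-1$ times. Thus

$$(k-1+\theta')\log(M/n_0)\le(k-1)\log M+O(1).$$

This fails as $M\to\infty$. ∎

## D. Details of the Berkson Examples

We prove Proposition 4.

**(a) Uniform predictions.** Let $\sigma^2$ be the residual variance, and write $r(x)=\mathbb E\,h(x+\varepsilon)$. Differentiating the Gaussian density gives $\mathbb E[\varepsilon h(x+\varepsilon)]=\sigma^2r'(x)$. The same calculation with Hermite polynomials gives $|r^{(d)}|\le\Gamma\sigma^{-d}\sqrt{d!}$. Hence

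$$\tau=\int_0^1x\,r(x)\,dx+\sigma^2\{r(1)-r(0)\}.$$

Let $K_d$ be the polynomial of degree below $d$ with $\int_0^1K_dq=q(1)-q(0)$ for all polynomials $q$ of degree below $d$. The orthonormal Legendre polynomials on $[0,1]$ have endpoint values $\pm\sqrt{2i+1}$, so $\|K_d\|_2\le2d$. By Taylor's theorem, the map $\hat Y+\sigma^2K_d(\hat Y)$ has bias $O(d\sigma^{-d}/\sqrt{d!})$. Taking $d=\lceil\log N\rceil$ in Proposition 1(a) gives the size-tuned rate.

For one map, take

$$g_j(x)=x+\sigma^2j\big(1\{x>1-1/j\}-1\{x<1/j\}\big).$$

These functions have $b(g_j)=O(1/j)$, $\|g_j\|_2=O(\sqrt j)$ and $\|g_{j+1}-g_j\|_1\le4\sigma^2/(j+1)$. Theorem 1 gives error $O(1/\log N)$. The uniform density has jumps, so Proposition 3 and Theorem 3 give the lower bound.

**(b) Laplace residuals.** Let $\sigma$ be the Laplace scale. Convolution with the residual density inverts the operator $f\mapsto f-\sigma^2f''$. The densities $p$ of $\hat Y$ and $p_Y$ of $Y$ thus satisfy $p_Y-\sigma^2p_Y''=p$. Also, $p_Y$ is positive, and both $p_Y$ and $p_Y'$ are bounded.

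For small $s$, let $\phi_s$ be a smooth $[0,1]$-valued function that equals $\phi$ outside $[z-s,z+s]$, with $|\phi_s'|\le C/s$ and $|\phi_s''|\le C/s^2$. Put

$$g=\phi_s-\sigma^2\,\frac{2\phi_s'p_Y'+\phi_s''p_Y}{p},$$

where the fraction is zero outside $[z-s,z+s]$. Then $gp=\phi_sp_Y-\sigma^2(\phi_sp_Y)''$, so $\mathbb E[g(\hat Y)\mid Y]=\phi_s(Y)$. It follows that $b(g)=O(s)$, $\|g\|_1=O(s^{-1})$ and $\|g\|_2=O(s^{-3/2})$. This proves (U).

Next take a smooth, compactly supported $\rho$ with $\rho'(0)\ne0$ and $\sigma^2\|\rho''\|_\infty\le1/2$. Put

$$u(y)=s^2\rho\big((y-z)/s\big),\qquad w=1+u-\sigma^2u''-\mathbb Eu(\hat Y).$$

The trial $(1,w)$ has $r=u(\hat Y)-\mathbb Eu(\hat Y)$. Thus $\mathbb Ew=1$, and $0\le w\le2$ for small $s$. Moreover, $\|r\|_\infty=O(s^2)$ and $\|r\|_2=O(s^{5/2})$. Integration by parts gives

$$\tau=-\sigma^2s\,\rho'(0)\,p_Y(z)+O(s^2).$$

Choosing $s$ proportional to $\delta$ proves (L).

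**(c) Gaussian poverty rates.** Here Tweedie's pseudo-outcome $\widetilde Y$ is affine in $\hat Y$ and satisfies $\mathbb E[\widetilde Y\mid Y]=Y$. Hence $\widetilde Y=Y+\zeta$, where $\zeta\sim\mathcal N(0,v)$ is independent of $Y$.

Let $K$ be a real even Schwartz function with integral one, whose Fourier transform $\widehat K$ is supported in $[-1,1]$. For $s\le1$, define $L_s$ by $\widehat L_s(\omega)=\widehat K(s\omega)e^{v\omega^2/2}$, and put $f_s=(\phi*L_s)(\widetilde Y)$. Then $\mathbb E[f_s\mid Y]$ is $\phi$ smoothed by $K$ at scale $s$, so $b(f_s)=O(s)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|f_s\|_\infty\le\|L_s\|_{L^1(\mathbb R)}\le C\|\widehat L_s\|_{H^1(\mathbb R)}\le e^{C'/s^2}.$$

Taking $s^2=4C'/\log N$ gives the size-tuned rate.

For one map, let $g_j=f_s$ with $s^2=2C'/\log j$ at large indices $j=2^m$, and interpolate linearly between them. Then $b(g_j)=O((\log j)^{-1/2})$ and $\|g_j\|_\infty=O(\sqrt j)$, and the $L^1$ steps are $O(j^{-1/2})$. Theorem 1 gives error $O((\log\log N)^{-1/2})$.

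For the lower bound, let $\sigma^2$ be the residual variance and take

$$w=1+\tfrac12\big\{\sin\omega(Y-z)-\mathbb E\sin\omega(Y-z)\big\}\in\mathcal W_\Gamma.$$

The trial $(1,w)$ has $\|r\|_\infty\le e^{-\sigma^2\omega^2/2}$. Integration by parts gives $\tau=-p_Y(z)/(2\omega)+o(1/\omega)$ as $\omega\to\infty$.

Choose $\omega=2\sqrt{\log J}/\sigma$, so that $\|r\|_\infty\le J^{-2}$. If the errors $e_{2^j}(G)$ are bounded, then (3) yields

$$c(\log J)^{-1/2}\le21\Gamma\,e_{2^J}(G)+O(1/J)$$

for some $c>0$ and all large $J$. Hence no map has error $o((\log\log N)^{-1/2})$. ∎
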